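# Late demand information acts as a wage surcharge: Contingent staffing when backlog is cheap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm works off a backlog with regular workers and several classes of flexible labor, such as contingent workers with guaranteed hours and overtime. Each class is scheduled with its own information, and each component of demand may be learned early or late. We study long-run average cost in heavy traffic: the backlog cost $h$ is small, the flexible wages are distinct, and spare and flexible capacities are of order $\sqrt h$. Demand components are independent, stationary and light-tailed, and their sum has a bounded density. We prove that the optimal cost nearly equals that of a problem with current information in which each wage is raised by $h$ times an explicit effective lag. The error is exponentially small in $h^{-1/2}$ for fixed lags, and smaller than every power of $h$ for lags up to $1/(h\log^2h)$. For fixed lags, the value of information is therefore asymptotically the product of the backlog cost, the lag saved and the contingent hours paid. At fixed staffing in this regime, information complements pool size, but it is a substitute for the flexibility gained by lowering a partial guarantee of hours.

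*Keywords:* Manpower planning; Value of information; Dynamic programming; Heavy traffic

## 1. Introduction and literature review

Two terms dominate negotiations over on-call work: how many hours are guaranteed, and how much notice is given. Predictable-scheduling laws in the United States and Europe have made notice a matter of regulation as well. A longer notice forces the employer to commit labor with older information. To compare contracts, one needs to know what this costs and how the cost depends on the other terms.

Pinker and Larson (2003) put these ingredients into one dynamic model, with backlog, overtime, guaranteed hours and two batches of demand per period. Their experiments produced three findings:

1. Information and a low guarantee reinforce each other.
2. Better information enlarges the optimal contingent pool.
3. A higher guarantee can reduce regular employment.

These findings are numerical, and they concern notice of at most one period. With longer notice, every outstanding call becomes a state variable.

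In this paper we show that, when backlog is cheap relative to labor, the information available for scheduling a class of workers reduces to one number, which is added to their wage. The result holds under the demand and scaling assumptions of Section 2. It covers any number of classes and any mixture of late and advance information, and its error is smaller than every power of the backlog cost. We use it to prove versions of the second and third findings, and to show that the first is reversed at fixed staffing. The experiments of Pinker and Larson have a backlog cost above the wage, so they lie outside our regime.

The closest equivalence known to us is due to Hariharan and Zipkin (1995). In their uncapacitated inventory models, advance warning of demand offsets supply lead time one for one. With limited capacity, Gavirneni et al. (1999) find numerically that information is worth more when capacity is ample, while Özer and Wei (2004) illustrate that it can replace capacity. Mincsovics et al. (2009) give structural and numerical results for contingent capacity with a lead time in a make-to-stock system. Jones and Ostroy (1984) relate information to flexibility in general decision problems.

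Spencer et al. (2014) determine the heavy-traffic benefit of foresight in admission control. Xu et al. (2019) study Brownian control with a lead time. Xin and Goldberg (2016) show that constant orders are nearly optimal in lost-sales systems with very long lead times, whereas in our regime feedback remains valuable. We know of no earlier result that converts information lags into wages.

Our Brownian limit is a drift control problem of the kind solved by Ata et al. (2005), and we justify it by a standard Taylor expansion (see Braverman et al., 2020). This limit cannot detect the lags. The finer analysis uses a contour shift from renewal theory (Stone, 1965; see also Siegmund, 1979). The new step is to use it to join value functions written in the coordinates of different decision makers.

Section 2 formulates the model and Section 3 states the results. Section 4 gives an example and Section 5 concludes.

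## 2. Model formulation

### 2.1. Definitions and assumptions

*Demand process.* Demand in period $t\in\mathbb Z$ is $D_t=\xi_{1t}+\dots+\xi_{nt}$. The batches $\xi_{kt}$ are independent, and their distributions depend only on $k$. Batch $k$ has variance $\sigma_k^2$ and a moment generating function that is finite near zero. The total $D_t$ has mean $\mu>0$, variance $\sigma^2$ and a bounded density. A batch may be negative, for instance if it is a forecast revision.

*Labor.* There are $N$ regular workers and $r$ flexible classes. Class $i$ supplies $u_{it}\in[0,M_i]$ shifts at wage $w_i$, where $0<w_1<\dots<w_r$. All quantities are divisible, and one shift processes one unit of work. With $X_t=D_t-N$ and $u_t=\sum_iu_{it}$, the backlog is

$$Q_t=(Q_{t-1}+X_t-u_t)^+,\qquad Q_0=0.$$

It costs $h$ per unit per period. Unused capacity is lost.

*Information.* Class $i$ sees batch $k$ with an integer lag $j_{ik}$. That is, $u_{it}$ must be measurable with respect to

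$$\mathcal G_{it}=\sigma(\xi_{kt'}:\ t'+j_{ik}\le t).$$

Negative lags represent advance information. We assume $|j_{ik}|\le L$ for an integer $L\ge1$. The case $j=0$ is called *current information*.

In the model of Pinker and Larson, contingent workers have lags $(0,1)$ and overtime has lags $(0,0)$. Each further period of notice adds one to every lag of the class.

*Guarantee.* Class 1 is the contingent pool. It is paid for at least a fraction $G$ of its hours. We impose the guarantee on expected hours over a long horizon, whereas Pinker and Larson impose it on realized hours.

*Scaling.* We let $h\to0$ with

$$N=\mu+\beta\sqrt h,\qquad M_i=m_i\sqrt h,\qquad a:=\beta+\sum_im_i>0.$$

We write $\delta_0=N-\mu$ and $\delta_i=\delta_{i-1}+M_i$. Throughout, $\mathcal P$ is a compact set of parameters $(\beta,m,w,G)$ on which $a>0$, $m_1>0$, $0\le G<1$, and the wages are positive and strictly ordered.

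### 2.2. Pool sizing problem formulation

Let a bar denote the expected average over periods $1,\dots,V$. The optimal operating costs without and with the guarantee are

$$\Phi^j_V(w)=\inf\Big\{h\bar Q+\sum_iw_i\bar u_i\Big\},\qquad C^j_V(w)=\inf\Big\{h\bar Q+w_1\max(\bar u_1,GM_1)+\sum_{i\ge2}w_i\bar u_i\Big\}.$$

The policies form a convex set, and $\bar Q$ is convex on it. The minimax theorem therefore gives

$$C_V^j(w)=\max_{0\le x\le w_1}\big\{\Phi_V^j(x,w_2,\dots,w_r)+(w_1-x)GM_1\big\}.\tag{1}$$

Put $C^j=\limsup_{V\to\infty}C_V^j$. With regular wage $c_{\rm rw}$, the pool sizing problem is

$$\text{(P)}\qquad TC^j=\inf_{N,M_1\ge0}\{c_{\rm rw}N+C^j\}.$$

As in the experiments of Pinker and Larson, there is no fixed fee per contingent worker.

## 3. Analysis

Under the assumptions of Section 2, the main conclusions are:

- Information lags are equivalent to wage surcharges.
- The value of information is proportional to the contingent hours paid.
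- When the batches have proportional cumulant generating functions, better information does not shrink the optimal pool, up to an exponentially small error.

### 3.1. Dynamic optimization

#### 3.1.1. The wage equivalent of information

Let $K_k(z)=\log Ee^{z(\xi_{kt}-E\xi_{kt})}$ and $K=\sum_kK_k$. For small $d$, let $\gamma(d)$ be the solution near zero of $K(\gamma)/\gamma=d$. Define

$$\ell_i(d)=\sum_kj_{ik}\frac{K_k(\gamma(d))}{K(\gamma(d))},\qquad \ell_i(0)=\sum_kj_{ik}\frac{\sigma_k^2}{\sigma^2}.$$

These are weighted averages of the lags. The *effective lag* of class $i$ is

$$\lambda_i=\ell_i(\delta_{i-1})+\sum_{l<i}\big[\ell_l(\delta_{l-1})-\ell_l(\delta_l)\big]=\ell_i(0)+O(L\sqrt h).\tag{2}$$

Call the batches *proportional* if every $K_k$ is a multiple of $K$. Normal batches are proportional, as are gamma batches with a common scale. In that case $\lambda_i$ is exactly the variance-weighted mean lag $\ell_i(0)$.

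**Theorem 1.** *There are $\kappa,h_0>0$, depending only on the batch distributions and on $\mathcal P$, such that for $h\le h_0$, all parameters in $\mathcal P$ and all lags with $L\le1/(h\log^2h)$,*

$$\big|C^j(w)-C^0(w+h\lambda)\big|\le e^{-\kappa\Lambda},\qquad \Lambda=\min\Big\{\frac1{\sqrt h},\frac1{hL}\Big\}.$$

**Proof.** See Appendix A. □

By (1), $C^0$ is found from dynamic programs whose only state is the backlog. The number of state variables in the original problem grows with $L$. For $G=0$ the proof also constructs a policy that is optimal within the stated error.

One case is easy to anticipate. Postponing a shift by a period leaves at most one more unit waiting for that period, so it costs at most $h$. The theorem says that forecasting and hedging recover almost none of this cost. It also prices lags that affect only part of demand, where there is no shift to postpone.

#### 3.1.2. The value of information

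Put $s=\sigma^2/2$ and $B(y)=\beta+\sum_im_i1\{y>w_i\}$. Let $q$ be the continuous solution on $[0,\infty)$ of

$$s\,q'(y)=B(y)-1/q(y),\qquad q(y)=1/a\quad(y\ge w_r).\tag{3}$$

Define

$$F(y)=\exp\Big(-\int_0^y\frac{dx}{s\,q(x)^2}\Big),\qquad H=m_1\max\{F(w_1),G\}.$$

We show in Appendix A that $H$ is the derivative of the limiting scaled cost with respect to $w_1$. Thus $H\sqrt h$ is the asymptotic number of contingent shifts paid per period.

Consider two fixed lag arrays $j,j'$ that differ only for class 1. Suppose $j'$ saves a mean lag of

$$\Delta=\sum_k(j_{1k}-j'_{1k})\sigma_k^2/\sigma^2>0.$$

**Proposition 1.** *For fixed parameters in $\mathcal P$,*

$$C^j-C^{j'}=h^{3/2}\big(\Delta H+o(1)\big).$$

*The coefficient $H$ is nondecreasing in the pool size $m_1$. It is nondecreasing in $G\in[0,1)$, and strictly increasing once $G>F(w_1)$.*

**Proof.** See Appendix A. □

A binding guarantee makes the firm use more contingent shifts, and each shift bears the cost of late information. Information is therefore worth more under the less flexible contract. The restriction $G<1$ is essential: at $G=1$ it is optimal to use the whole pool in every period, and its information is worthless.

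### 3.2. Pool-sizing problem

Let $\varphi=s\,q(0)$ and

$$\psi=\max_{0\le x\le w_1}\{\varphi(x,w_2,\dots,w_r)+(w_1-x)Gm_1\}.$$

The limit of (P) is the problem of minimizing $c_{\rm rw}\beta+\psi$ over $(\beta,m_1)$. We say that *contingent labor is hired* if every minimizer has $m_1>0$.

**Proposition 2.** *Let the batches be proportional, $0<c_{\rm rw}<w_1$ and $0<G<1$. Fix $m_2,\dots,m_r$ and the arrays $j,j'$ above.*

*(a) Suppose contingent labor is hired. Let $M_1,M_1'$ be pool sizes in solutions of (P) under $j,j'$ that are optimal to within $e^{-1/\sqrt h}$. Then, for some $\kappa>0$ and all small $h$,*

$$h\Delta GM_1-e^{-\kappa/\sqrt h}\le TC^j-TC^{j'}\le h\Delta GM_1'+e^{-\kappa/\sqrt h}.$$

*In particular, $M_1'\ge M_1$ up to an exponentially small error.*

*(b) Let $G<G'<1$. For fixed $c_{\rm rw}$, there is a set of wages $w_1$ of positive measure on which $\lim_{h\to0}h^{-3/2}(TC^j-TC^{j'})$ is strictly larger under $G'$ than under $G$.*

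*(c) Let $G<G'<1$. For fixed $w_1$, there is a set of wages $c_{\rm rw}$ of positive measure on which, for small $h$, the optimal regular staff is strictly smaller under $G'$ than under $G$.*

**Proof.** See Appendix A. □

Parts (a) and (c) correspond to the second and third findings of Pinker and Larson. Part (b) shows that the first can fail even after both staffing levels are reoptimized.

## 4. A numerical example

Take one flexible class, normal batches and $\beta=0$. In the five scenarios of Pinker and Larson, the late batch carries a share $0$, $.3$, $.5$, $.7$ or $1$ of the variance. By Theorem 1, these shares, multiplied by $h$, are the wage surcharges.

Equation (3) gives $q(y)^2=m_1^{-2}+2(w_1-y)/s$ on $[0,w_1]$. Hence $F(w_1)=(1+4m_1^2w_1/\sigma^2)^{-1/2}$. For $\sigma=1$ and $w_1=2$, the coefficient $H$ takes the following values.

| | $G=0$ | $G=.4$ | $G=.8$ |
|---|---|---|---|
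| $m_1=.5$ | .289 | .289 | .400 |
| $m_1=1$ | .333 | .400 | .800 |
| $m_1=2$ | .348 | .800 | 1.600 |

At $m_1=1$, an 80% guarantee multiplies the limiting value of information by 2.4.

## 5. Conclusions

In the heavy-traffic regime studied here, notice, forecasts and pay can be measured in the same units. With proportional batches, a period of notice costs the firm the same as a raise of $h$ per shift. Learning a fraction of the demand variance one period earlier is worth that fraction of the raise. This exchange rate does not depend on the pool size or on the level of a partial guarantee, so it gives employers and workers a simple basis for trading notice against pay.

We have not treated correlated or integer-valued demand, absenteeism whose distribution depends on staff size, flexible capacities of larger order than $\sqrt h$, or backlog costs comparable to wages.

## Appendix A. Proofs

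Constants $C,\kappa>0$ depend only on the batch distributions and the compact parameter set, and $h$ is small. We write $\varepsilon$ for a bound $e^{-\kappa\Lambda}$, where $\kappa$ may decrease from line to line. Since $\Lambda\ge\log^2h$, factors polynomial in $1/h$ are absorbed in $\varepsilon$. The limit $V\to\infty$ is taken first, and $O_h(1)$ means bounded in $V$.

Let $X$ be distributed as $X_t$, let $X^\circ=X+\delta_0$, and let $M=\sum_iM_i$. The lemmas allow $m_1=0$ unless stated otherwise. Lemmas A.1–A.3(a) also allow zero or equal wages.

**Lemma A.1.** *In bounding $\liminf_V\Phi_V^j$ from below, it suffices to consider policies with $\sup_tEQ_t^2=O_h(1)$.*

**Proof.** Using all labor at all times has bounded average cost, so we may assume $\bar Q=O_h(1)$. Fix $y>0$. Modify the policy by using all labor in period $t$ whenever the modified backlog in period $t-2L$ exceeds $y$. Every class knows that backlog.

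The modification cannot increase backlog. By Markov's inequality it adds $O_h(1)/y$ to the average wages. The modified backlog is at most

$$y+2LM+\max_{t'\le t}\sum_{t''=t'+1}^t(X_{t''}-M).$$

This has bounded second moments, because $E(X-M)<0$. Now let $y\to\infty$. □

**Lemma A.2.** *There are a number $g$ and a convex function $v$, zero on $(-\infty,0]$, such that*

$$g+v(y)=hy+E\tilde v(y+X)\quad(y\ge0),\qquad \tilde v(z)=\min_{0\le u_i\le M_i}\Big\{\sum_iw_iu_i+v\Big(z-\sum_iu_i\Big)\Big\}.\tag{A.1}$$

*The right derivative $p$ of $v$ is unbounded and satisfies $0\le p(y)\le C(1+\sqrt h\,y^+)$. Moreover $\Phi_V^0\to g$.*

**Proof.** Minimizing over $u_i$ replaces a derivative $p(z)$ by the median of $p(z-M_i)$, $w_i$ and $p(z)$. Let $\tilde p$ be the result of these $r$ operations. Then $\tilde p(z)\le\max\{w_r,p(z-M)\}$.

The map
$$p\mapsto1\{y\ge0\}\big(h+E\tilde p(y+X)\big)$$
preserves nondecreasing functions, is order preserving, and commutes with increasing limits. It maps $1\{y\ge0\}[w_r+(2/a)(1+\sqrt h\,y)]$ below itself, because

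$$E\big(1+\sqrt h(y+X-M)\big)^+=1+\sqrt h\,y-ah+o(h)$$

uniformly in $y\ge0$. Iteration from zero therefore gives a fixed point with the stated bound. Integrating the fixed-point equation gives (A.1). A finite limit $p(\infty)$ would satisfy $p(\infty)=h+p(\infty)$, which is impossible.

Under current information, (A.1) gives

$$E\Big[hQ_{t-1}+\sum_iw_iu_{it}+v(Q_t)-v(Q_{t-1})\Big]\ge g,$$

with equality for the minimizing action. Sum over $t$, using Lemma A.1 for the lower bound and $v\ge0$ for the upper bound. □

**Lemma A.3.** *(a) The function $q$ is nonincreasing, and $g=\sqrt h(\varphi+o(1))$ uniformly on compact parameter sets.*

*(b) We have $\partial\varphi/\partial w_1=m_1F(w_1)$ and $\partial\varphi/\partial m_1=-\int_{w_1}^\infty F<0$. If $m_1>0$, then $\varphi$ is strictly concave in $w_1$.*

**Proof.** (a) Solve (3) backward from $w_r$. The inequality $Bq\le1$ is preserved, since $Bq=1$ is an equilibrium and $B$ only jumps downward in that direction. Thus $q$ is nonincreasing, at least $1/a$, bounded and Lipschitz.

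Let $U(0)=U'(0)=0$ and $U''=q(U')$ on $[0,\infty)$. Differentiation and (3) show that

$$x+sU''(x)-\beta U'(x)-\sum_im_i\big(U'(x)-w_i\big)^+=\varphi.\tag{A.2}$$

Extend $U$ by $q(0)x^2/2$ for $x<0$, and put $f(y)=U(\sqrt h\,y)/\sqrt h$. For $y\ge0$ and any action, possibly depending on $X$, Taylor's formula and (A.2) give

$$hy+E\Big[\sum_iw_iu_i+f(y+X-u)\Big]-f(y)\ge\sqrt h\,\varphi-O(h).$$

Equality holds up to $O(h)$ when $u_i=M_i1\{U'(\sqrt h\,y)>w_i\}$. Since $0\le f(z^+)\le f(z)$, summation gives $g\le\sqrt h\varphi+O(h)$.

For the lower bound, let $\iota_t$ be the idle capacity in period $t$. Taking the positive part lowers $f$ by $\sqrt h\,q(0)\iota_t^2/2$. Under the policies of Lemma A.1, flow balance makes the long-run mean of $\iota_t$ equal to $O(\sqrt h)$. Its third moment is bounded, since $\iota_t\le X_t^-+M$. By the Cauchy–Schwarz inequality its mean square is $O(h^{1/4})$, which suffices.

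(b) A variation $\dot B$ of $B$ produces a variation $\dot q$ with $s(F\dot q)'=F\dot B$. Hence $\dot\varphi=-\int_0^\infty F\dot B$, which gives both formulas.

By (a), $\varphi$ is concave in $w_1$. By (3), it is analytic in $w_1$ below the next wage. If $m_1>0$ it is not linear, because its slope is $m_1$ at zero and smaller afterwards. So it is strictly concave. □

In the next three lemmas, $g$, $v$, $\tilde v$ and $p$ refer to the wages $w'=w+h\lambda$. Note that $w'-w=O(hL)=o(1)$.

**Lemma A.4.** *We have $p(y)\ge w'_r+1$ for $y\ge C/\sqrt h$. The function $\hat p=\min\{p,w_r'+1\}$ varies by at most $C\sqrt h$ on any interval of length one.*

**Proof.** We have $\tilde v(z)\ge v(z-M)$ and $X-M=X^\circ-\delta_r$. Convexity and (A.1) give, for $y\ge0$,

$$0\le Ev(y+X^\circ)-v(y)\le g-hy+\delta_rEp(y+X^\circ).\tag{A.3}$$

Take $y=C_1/\sqrt h$ with $C_1$ large. Since $g$ and $\delta_r$ are $O(\sqrt h)$, we obtain $Ep(y+X^\circ)\ge w'_r+2$. The left side is at most $p(2y)+o(1)$, which proves the first claim.

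The middle term of (A.3) equals $\int\chi(x)\,dp(y+x)$, where $\chi(x)=E(X^\circ-x)^+-(-x)^+$. The function $\chi$ is nonnegative, continuous and positive at zero. So there is a constant $c>0$ such that $p(y+c)-p(y-c)=O(\sqrt h)$ for $0\le y\le2C_1/\sqrt h$. Since $p$ vanishes on the negative axis, the second claim follows. □

Fix $\eta>0$ so that $5\eta$ is smaller than $1$, than $w_1$ and than every wage difference. Let $b=b_0/\sqrt h$, with the constant $b_0$ so small that

$$\hat p\text{ varies by at most }\eta/20\text{ on every interval of length }20b.\tag{A.4}$$

Note that $L\sqrt h=o(b)$. With $w_0'=-\infty$ and $w'_{r+1}=\infty$, define for $0\le l\le r$

$$\mathcal Y_l=\{y\in[4b,1/h]:\ w'_l<p<w'_{l+1}\text{ on }[y-4b,y+4b]\}.$$

The next lemma is the source of the wage surcharge. Away from the staffing thresholds, averaging $v$ over unobserved demand amounts to a translation and a change of slope.

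**Lemma A.5.** *Fix $i$ and $l$, and put $\tau=L+\ell_i(\delta_l)$. Let $\Xi$ be a sum of independent centered batches, with $L+j_{ik}$ copies of batch $k$. There is a number $c$, polynomially bounded in $1/h$, such that*

$$\big|Ev(y-\tau\delta_l+\Xi)-v(y)+h\tau y-c\big|\le\varepsilon\qquad(y\in\mathcal Y_l).$$

**Proof.** Put $d=\delta_l$, $\gamma=\gamma(d)$, $X'=X^\circ-d$, and

$$\Theta(z)=Ee^{zX'},\qquad S(z)=Ee^{z(\Xi-\tau d)}-1.$$

Near zero, $K(z)/z$ has derivative close to $s$. Hence $|\Theta(z)-1|\ge\kappa|z||z-\gamma|$ on a small fixed disc. Outside the disc, in a thin enough fixed strip $|\mathrm{Re}\,z|\le\theta_0$, we have $|\Theta|\le1-\kappa$. This follows from continuity and the Riemann–Lebesgue lemma, because $X'$ has a density.

So the only zeros of $\Theta-1$ in the strip are $0$ and $\gamma$, counted with multiplicity. The definition of $\tau$ gives

$$\sum_k(L+j_{ik})K_k(\gamma)=\tau K(\gamma)=\tau d\gamma.$$

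Thus $S$ also vanishes at $0$ and $\gamma$, with a double zero if $d=0$. The quotient $S/(\Theta-1)$ is therefore analytic in the strip, and its value at zero is $\tau$.

Let $\theta=\theta_0\min\{1,b/L\}$. Then $\theta/\sqrt h\to\infty$, whereas $d$ and $\gamma$ are $O(\sqrt h)$. On the lines $\mathrm{Re}\,z=\pm\theta$ we therefore have

$$|\Theta-1|\ge\kappa\theta^2,\qquad|S|\le2e^{CL\theta^2}\le2e^{\theta b/4},$$

provided $\theta_0$ is small. Write

$$\frac S{\Theta-1}=-S(1+\Theta)+\frac{S\,\Theta^2}{\Theta-1}.$$

The first term is the transform of an explicit finite signed measure. The second is integrable on vertical lines, by Plancherel's theorem and the bounded density. Shifting its inversion contour to $\mathrm{Re}\,z=\pm\theta$ bounds its inverse transform by $C\theta^{-2}e^{\theta b/4-\theta|x|}$. Hence $S/(\Theta-1)$ is the transform of a signed measure $\nu$ with

$$\nu(\mathbb R)=\tau,\qquad\int e^{\theta|x|/2}|\nu|(dx)\le C\theta^{-3}e^{\theta b/4}.\tag{A.5}$$

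Let $\mathcal Av(y)=Ev(y+X')-v(y)$. Uniqueness of transforms and Fubini's theorem give

$$Ev(y-\tau d+\Xi)-v(y)=\int\mathcal Av(y+x)\,\nu(dx).\tag{A.6}$$

Let $y\in\mathcal Y_l$. For $z$ within $3b$ of $y$, the minimizer in (A.1) uses classes $1,\dots,l$ fully and no others. With $g_l=g-\sum_{l'\le l}w'_{l'}M_{l'}$, it follows that

$$|\mathcal Av(y+x)-g_l+h(y+x)|\le e^{-\theta_0b}\qquad(|x|\le2b).$$

The error comes only from the event $|X|>b$, and we have again taken $\theta_0$ small. For all $x$, the left side is at most $C(1+y+|x|)$.

By (A.5), replacing $\mathcal Av(y+x)$ in (A.6) by $g_l-h(y+x)$ causes an error of at most $h^{-C}e^{-\theta b/4}\le\varepsilon$. The result is $c-h\tau y$, with $c=\tau g_l-h\int x\,\nu(dx)$. Evaluation at any point of $\mathcal Y_l$ bounds $c$ polynomially. If that set is empty, take $c=0$. □

**Lemma A.6.** $\limsup_{V\to\infty}|\Phi_V^j(w)-g|\le\varepsilon$.

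**Proof.** *Step 1: A shifted backlog.* Let $\mathcal F_t$ be generated by the batches of periods up to $t+L$. Then $\mathcal F_{t-2L}\subset\mathcal G_{it}\subset\mathcal F_t$.

Let $Z_t$ be the backlog that would remain after period $t+L$ if no flexible labor were used after period $t$. It is $\mathcal F_t$-measurable, and

$$(Z_t+X_{t+L+1})^+-u_{t+1}\le Z_{t+1}\le(Z_t+X_{t+L+1})^+,\tag{A.7}$$

$$Q_{t+L}\ge Z_t-(u_{t+1}+\dots+u_{t+L}).\tag{A.8}$$

If the backlog paths involved stay positive, then $Z_{t+1}=Z_t+X_{t+L+1}-u_{t+1}$ and (A.8) is an equality. We shall therefore work with the period cost

$$hZ_t+\sum_i\hat w_iu_{i,t+1},\qquad\hat w_i=w_i-hL.$$

*Step 2: Regions and potentials.* A level $y$ lies in *zone $i$* if $|p(y)-w'_i|\le\eta$. It lies in *gap $l$* if $w'_l+\eta<p(y)<w'_{l+1}-\eta$. These regions form a chain: gap 0, zone 1, gap 1, and so on up to gap $r$.

The demand that class $i$ has not yet observed is represented by

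$$\Xi_{it}=\sum_k\sum_{t'=t-j_{ik}+1}^{t+L}(\xi_{kt'}-E\xi_{kt'}),$$

which is independent of $\mathcal G_{it}$. For a region $\alpha$, put $\Xi_t^\alpha=\Xi_{it}$ in zone $i$ and $\Xi_t^\alpha=0$ in a gap. Define

$$Y_t^\alpha=Z_t-\Xi_t^\alpha+y_\alpha,\qquad\Psi_t^\alpha=v(Y_t^\alpha)+f_\alpha Y_t^\alpha+c_\alpha.$$

The three constants are zero in gap 0 and are determined along the chain as follows. For zone $i$ and an adjacent gap $l$, with $\tau=L+\ell_i(\delta_l)$, require

$$y_{\rm zone}=y_{\rm gap}+\tau\delta_l,\qquad f_{\rm zone}=f_{\rm gap}-h\tau.$$

Then $\Psi_t^{\rm gap}-\Psi_t^{\rm zone}=J(Y_t^{\rm zone},\Xi_{it})$, where

$$J(y,x)=v(y-\tau\delta_l+x)-v(y)+h\tau y+f_{\rm gap}(x-\tau\delta_l)+c_{\rm gap}-c_{\rm zone}.$$

By Lemma A.5, we can choose the $c_\alpha$ so that

$$|EJ(y,\Xi_{it})|\le\varepsilon\qquad(y\in\mathcal Y_l).\tag{A.9}$$

We have $y_\alpha=o(b)$ and $f_\alpha=o(1)$. By (2), the slope in zone $i$ is

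$$f_i=-h(L+\lambda_i)=\hat w_i-w'_i.$$

The quantity $hy_\alpha+f_\alpha\delta_l$ is the same for gap $l$ and for each adjacent zone. Induction along the chain gives, for $\alpha$ equal to gap $l$ or zone $l+1$,

$$hy_\alpha+f_\alpha\delta_l=\sum_{l'\le l}f_{l'}M_{l'}.\tag{A.10}$$

*Step 3: Blocks.* For $T=4L,6L,\dots$, block $T$ contains the decisions of periods $T+1,\dots,T+2L$. Its region $\alpha$ is the region of $A=Z_{T-2L}$, which every class knows.

Class $i$ is *active* if $\alpha$ is zone $i$. All other classes are *passive*. The *default* of a passive class $l$ is $M_l$ if $p(A)>w'_l$, and zero otherwise. Let $R$ be the total absolute deviation of passive decisions from their defaults in the block. Let $\alpha^-$ and $R^-$ be the region and the deviation of the previous block.

Let $\Omega$ be the sum over $k$ of the largest absolute sum of centered batches of type $k$ on a subinterval of $(T-3L,T+3L]$. Call the block *good* if $\Omega\le b/10$. By Bernstein's inequality, this fails with probability at most

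$$CL^2e^{-\kappa\min(b,\,b^2/L)}\le\varepsilon.$$

All levels used below, including the previous block's level $Z_{T-4L}$, lie within $3\Omega+o(b)$ of $A$. In a good block they therefore lie within $b$ of $A$. By (A.4), two things follow for a good block:

- The regions $\alpha^-$ and $\alpha$ are equal or adjacent. If one is zone $i$, every other class is passive in both blocks, with the same default.
- Unless both regions are gap 0, we have $A>10b$, and the backlog paths involved stay positive.

In a block that is not good, the quantities compared below differ by at most $h^{-C}(1+\Omega)^3(1+Z_{T-4L})$, because $p$ grows at most linearly. The variable $Z_{T-4L}$ is independent of $\Omega$. By the Cauchy–Schwarz inequality, such blocks contribute an expected error of at most

$$\mathcal E_T=\varepsilon(1+EZ_{T-4L}).$$

Thus pathwise comparisons need only be checked in good blocks. Conditional expectations are taken without conditioning on goodness.

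*Step 4: The cost of a block.* Put

$$W=\sum_{t=T}^{T+2L-1}\Big[hZ_t+\sum_i\hat w_iu_{i,t+1}\Big]+\Psi_{T+2L}^\alpha-\Psi_T^\alpha.$$

We claim that every policy satisfies

$$EW\ge2Lg+\tfrac\eta2ER-\tfrac\eta{10}ER^--\mathcal E_T.\tag{A.11}$$

In gap 0, (A.4) and (A.7) give, in a good block,

$$\sum_i\hat w_iu_{i,t+1}+v(Z_{t+1})\ge\tilde v(Z_t+X_{t+L+1})+\tfrac\eta2u_{t+1},$$

with equality if $u_{t+1}=0$. Conditioning on $\mathcal F_t$ and using (A.1) settles this case.

In the other regions, let $u^0$ be the decisions with each passive class replaced by its default. In zone $i$, put $t_0=T-2L$ and $\mathcal H_t=\mathcal G_{it}$. In a gap, put $t_0=T$ and $\mathcal H_t=\mathcal F_t$. For $T\le t\le T+2L$, define

$$Y_t^0=Z_{t_0}+\sum_{t'=t_0+1}^t(X_{t'+L}-u^0_{t'})-\Xi_t^\alpha+y_\alpha.\tag{A.12}$$

This variable is $\mathcal H_t$-measurable, and

$$Y_{t+1}^0=Y^0_t+\zeta_{t+1}-u_{t+1}^0.$$

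Here $\zeta_{t+1}=\sum_k\xi_{k,t+1-j_{ik}}-N$ in zone $i$, and $\zeta_{t+1}=X_{t+L+1}$ in a gap. In both cases $\zeta_{t+1}$ is distributed as $X$ and is independent of $\mathcal H_t$.

Let $W^0$ be $W$ with $u$, $Y^\alpha$ and $Z$ replaced by $u^0$, $Y^0$ and $Y^0+\Xi^\alpha-y_\alpha$. By (A.10) and $f_i=\hat w_i-w_i'$, it is the sum over $t$ of

$$\Big[hY_t^0+\sum_iw'_iu^0_{i,t+1}+v(Y_{t+1}^0)-v(Y_t^0)\Big]+h\Xi_t^\alpha+f_\alpha(\zeta_{t+1}+\delta_0).$$

The last two terms have conditional mean zero given $\mathcal H_t$. The bracket is at least

$$hY_t^0+\tilde v(Y_t^0+\zeta_{t+1})-v(Y_t^0).\tag{A.13}$$

This has conditional mean $g$ when $Y_t^0\ge0$, a condition that holds in good blocks.

To compare $W$ with $W^0$, let $e_t=\sum_{t'=t_0+1}^t(u_{t'}-u^0_{t'})$. In a good block, $Y_t^\alpha=Y_t^0-e_t$, $|e_T|\le R^-$ and $|e_t|\le R^-+R$. Let $p_0$ and $p_1$ be the average slopes of $v$ between $Y^\alpha$ and $Y^0$ at the start and the end of the block. Then

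$$W-W^0=\sum_{t,l}(\hat w_l-f_\alpha-p_1)(u_{l,t+1}-u^0_{l,t+1})+(p_0-p_1)e_T-h\sum_te_t.$$

By (A.4) and the definition of the defaults, the first sum is at least $3\eta R/4$. The second term vanishes in a gap, and in a zone it is at least $-\eta R^-/20$. The third is $o(1)(R+R^-)$. This proves (A.11).

Now define a *candidate policy*. It uses no flexible labor before the first block. Passive classes follow their defaults. An active class $i$ minimizes $w_i'u_{i,t+1}+v(Y_{t+1}^0)$, which requires only $\mathcal G_{i,t+1}$.

In a good block this decision attains the minimum in (A.1), since by (A.4) the defaults satisfy the remaining first-order conditions. The bracket then equals (A.13), and $W=W^0$. Hence the candidate satisfies $EW\le2Lg+\mathcal E_T$.

*Step 5: A change of region.* Suppose the block is good and $\{\alpha^-,\alpha\}$ consists of zone $i$ and gap $l$. Then

$$\Psi_T^\alpha-\Psi_T^{\alpha^-}=\pm J(Y_T^{\rm zone},\Xi_{iT}).$$

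Define $Y_T^0$ by (A.12) for zone $i$. It differs from $Y_T^{\rm zone}$ by at most $R^-$. By (A.4), $J$ has Lipschitz constant at most $\eta/10$ in its first argument on the relevant range.

The levels $Z_{T-4L}$ and $A$ lie on opposite sides of the boundary between the two regions. So (A.4) and Lemma A.4 give $Y_T^0\in\mathcal Y_l$. Both regions and $Y_T^0$ are $\mathcal G_{iT}$-measurable, while $\Xi_{iT}$ is independent of $\mathcal G_{iT}$. Applying (A.9) conditionally, we obtain

$$\big|E(\Psi_T^\alpha-\Psi_T^{\alpha^-})\big|\le\tfrac\eta{10}ER^-+\mathcal E_T.\tag{A.14}$$

*Step 6: Summation.* Add (A.11) and (A.14) over the blocks. The potentials telescope. Apart from end effects of size $O_h(1)$, each $ER$ has coefficient at least $\eta/2-\eta/5>0$. Under the policies of Lemma A.1, the final potential also has expectation $O_h(1)$.

Since $EZ_t\le EQ_t+CL$, we have $\sum_T\mathcal E_T\le\varepsilon V(1+\bar Q)+O_h(1)$. By (A.8),

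$$h\bar Q+\sum_iw_i\bar u_i\ge g-\varepsilon(1+\bar Q)-O_h(1)/V.$$

For the candidate, $R=0$. Also (A.8) is an equality in good blocks: either the decisions in it are zero, or the backlog paths stay positive. In other blocks its error is at most $LM$. The expected final potential is bounded below in $V$, because $Z_t\ge0$ and $p$ is unbounded. Hence the candidate satisfies

$$h\bar Q+\sum_iw_i\bar u_i\le g+\varepsilon(1+\bar Q)+O_h(1)/V.$$

In both inequalities, $\bar Q$ is at most the cost divided by $h$. Absorbing this factor in $\varepsilon$ completes the proof. □

**Proof of Theorem 1.** Since $q\ge1/a$, Lemma A.3 shows that the slope of $\varphi$ in its first wage $x$ is at least $m_1e^{-a^2x/s}$. Choose $x_0>0$ so that, throughout $\mathcal P$, we have $2x_0<w_1$ and $e^{-2a^2x_0/s}>G$.

Consider the two concave functions

$$\Phi_V^j(x,w_2,\dots,w_r)-xGM_1,\qquad\Phi_V^0(x+h\lambda_1,w'_2,\dots,w_r')-xGM_1.$$

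By Lemmas A.3 and A.6, both are larger at $2x_0$ than at $x_0$ when $h$ is small and $V$ is large. The maxima that give $C_V^j(w)$ and $C_V^0(w')$ in (1) can therefore be restricted to $x\in[x_0,w_1]$.

The vector $\lambda$ does not depend on wages. So on this interval Lemma A.6 bounds the limiting difference of the two functions by $\varepsilon$. The bound is uniform in $x$, because both are Lipschitz with constant $M_1$. □

**Proof of Proposition 1.** By (1) and Lemma A.3, $C^0/\sqrt h\to\psi$ locally uniformly. Concavity of $\varphi$ gives

$$\partial\psi/\partial w_1=\max\{m_1F(w_1),Gm_1\}=H.$$

Since $C^0$ is concave in $w_1$, its difference quotients over intervals shrinking to $w_1$ equal $\sqrt h(H+o(1))$.

By (2), the effective lags under $j$ and $j'$ differ by $\Delta+O(\sqrt h)$ for class 1, and by $O(\sqrt h)$ for the other classes. The $O(\sqrt h)$ terms change the cost by $O(h^2)$. Theorem 1 now gives the expansion.

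The dependence of $H$ on $G$ is explicit. For the dependence on $m_1$, write

$$-\frac{\partial\varphi}{\partial m_1}=F(w_1)\int_0^\infty\exp\Big(-\int_{w_1}^{w_1+y}\frac{dx}{s\,q(x)^2}\Big)dy.$$

The first factor is nonincreasing in $w_1$, by concavity of $\varphi$. So is the second, because $q$ is nonincreasing and its values above $w_1$ do not depend on $w_1$. Thus $\varphi$ has increasing differences in $(m_1,w_1)$. It follows that $m_1F(w_1)=\partial\varphi/\partial w_1$ is nondecreasing in $m_1$, and so is $H$. □

**Proof of Proposition 2.** We first confine (P) to a compact set of scaled staffing levels. A policy with bounded $\bar Q$ has a period $t\in(V-\sqrt V,V]$ with $EQ_t=O_h(1)\sqrt V$. Flow balance up to that period gives $\delta_0+\sum_i\bar u_i\ge-o(1)$ as $V\to\infty$. Therefore

$$c_{\rm rw}(N-\mu)+C^j\ge\max\{c_{\rm rw}\delta_0,\,(w_1-c_{\rm rw})GM_1\}+hQ^*(\delta_r),\tag{A.15}$$

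where $Q^*(\delta_r)$ is the long-run mean backlog when all labor is always used. This function is nonincreasing. Lemma A.3 with zero wages gives $hQ^*(a\sqrt h)=\sqrt h(s/a+o(1))$.

The choice $\beta=1$, $m_1=0$ makes the left side of (A.15) of order $\sqrt h$. Near-optimal solutions therefore satisfy $\beta\le C$, $m_1\le C$ and $a\ge1/C$.

On this set $C^j/\sqrt h\to\psi$ uniformly. This follows from (1), Lemmas A.3 and A.6, and the Lipschitz bound in $x$. Near-optimal solutions thus approach the compact set of minimizers of the limiting problem. Denote its value by $\psi^*(G)$. By (A.15), $\psi^*(G)\ge0$.

(a) At a minimizer with $m_1>0$, the maximizer $x^*$ in the definition of $\psi$ is unique, by strict concavity. The first-order condition in $m_1$ is

$$\frac{\partial\varphi}{\partial m_1}(x^*)+(w_1-x^*)G=0.$$

The first term is negative, so $x^*<w_1$ and $F(w_1)<G$.

By concavity and uniform convergence, the maximizer in (1) for $C^0$ stays a fixed distance below $w_1$ at all nearby staffing levels. There $C^0$ is locally linear in $w_1$, with slope $GM_1$. With proportional batches, only $\lambda_1$ differs between $j$ and $j'$, and it differs by exactly $\Delta$. Theorem 1 gives

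$$|C^j-C^{j'}-h\Delta GM_1|\le\varepsilon$$

at all these staffing levels. Applying this at each of the two solutions proves (a).

(b), (c) We first show that $\psi^*(G)\to0$ as $w_1-c_{\rm rw}\to0$. For an upper bound, discard classes $2,\dots,r$ and take $\beta=-Gm_1$, so that $a=(1-G)m_1$.

At wage $x$, evaluate (A.2) at the point where $U'=x$. This gives

$$\varphi(x)=\int_0^x\frac{dy}{q(y)}+Gm_1x+\frac sa.$$

By (3), $q(y)\ge1/a+Gm_1(x-y)/s$. Hence, for large $m_1$,

$$\psi^*(G)\le(w_1-c_{\rm rw})Gm_1+O(m_1^{-1}\log m_1),$$

which proves the claim. By (A.15), the best value with $m_1=0$ stays bounded away from zero. So contingent labor is hired under both $G$ and $G'$ when the premium $w_1-c_{\rm rw}$ is small.

For such premiums, $\mathcal D=\psi^*(G')-\psi^*(G)$ is strictly positive. Indeed, take a minimizer under $G'$ and multiply its pool by $G'/G$. Under $G$, this pool has the same guaranteed hours and a strictly smaller $\varphi$ at every wage.

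As a function of either $w_1$ or $c_{\rm rw}$, $\mathcal D$ is a difference of concave functions, so it is locally absolutely continuous. It is positive for small premiums and tends to zero with the premium. Therefore $\partial\mathcal D/\partial w_1>0$ on a set of $w_1$ of positive measure, and $\partial\mathcal D/\partial c_{\rm rw}<0$ on a set of $c_{\rm rw}$ of positive measure.

At almost all these points, both values $\psi^*$ are differentiable in the wage concerned. The envelope theorem then gives $\partial\psi^*/\partial w_1=Gm_1$, respectively $\partial\psi^*/\partial c_{\rm rw}=\beta$, at every minimizer. On the first set the limiting guaranteed hours are thus larger under $G'$, and (b) follows from (a). On the second set the limiting $\beta$ is smaller under $G'$, which is (c). □
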